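# The Smallest Expansion Constant of Data-Independent Hash Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple purpose locality sensitive hashing of Pronobis et al. answers queries with a cover tree built on $N$ hash codes. Its query time bound is $O(\kappa^{12}\log N)$, where $\kappa$ is the expansion constant of the codes. We ask how small a better code and code metric can make $\kappa$. The samples are Gaussian, with one planted at angle $\theta$ from the query. The code is data-independent, is the same for queries and samples, and separates the planted sample by a threshold on the code distance. At constant success probability, every such code has $\kappa\ge N^{1/\log_2(\pi/\theta)-o(1)}$, while for $\theta<\pi/4$ a projection achieves $\kappa\le N^{1/\log_2(1/\theta)}$. Hence the cover tree bound is not polynomially sublinear unless the gap in cosine distance exceeds a factor of $10^7$. At success probability $N^{-\alpha\rho}$, where $\rho$ is the optimal hashing exponent and $\alpha<1$, the best exponent of $\kappa$ is asymptotic to $(1-\alpha)/\log_2(1/\theta)$ as $\theta\to0$. We also give lower bounds on the actual work of tree searches that prune with some slack, and of probing neighbouring buckets. All lower bounds follow from a sharp inequality for arbitrary metrics on Gaussian space.

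## I. Introduction

Similarity search in a large data set is affordable only if most samples are never examined. Locality sensitive hashing (LSH) [2] achieves this with many hash tables, all built for one dissimilarity measure. Pronobis et al. [1] proposed multiple purpose LSH (mp-LSH), which keeps one code per sample and lets the user reweight L2, cosine and inner product dissimilarities at query time. Its two successful variants, mp-LSH-CC and mp-LSH-CAT, equip the codes with a metric and search them with a cover tree [3].

Two statements support this design in [1]. A threshold on the code distance separates near samples from far ones, and the cover tree has query time $O(\kappa^{12}\log N)$. The expansion constant $\kappa$ is not estimated there. It depends on the code and on the code metric, and the designer is free to choose both. In this paper, we determine how much that freedom is worth on the standard random instance, in which one Gaussian sample is planted at angle $\theta$ from the query. Throughout, codes are independent of the data and treat queries and samples alike.

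Our first result concerns an arbitrary metric on Gaussian space. Suppose that a fraction $p$ of the pairs at angle $\theta$ are within distance $r$. Then some balls of radius $(\lfloor\pi/(2\theta)\rfloor+1)r$ have measure polynomial in $p$, in every dimension. For small $\theta$, a radius larger by a constant factor gives nearly the optimal power of $p$.

Our second result is a pair of bounds on $\kappa$. For $\theta<\pi/4$ and constant success probability, the largest achievable value of $\log N/\log\kappa$ lies asymptotically between $\log_2(1/\theta)$ and $\log_2(\pi/\theta)$. Our final result is a lower bound on the actual work of two kinds of search in the code space.

Let $\rho=\tan^2(\theta/2)$ be the optimal LSH exponent for this instance. The results have the following consequences for codes that separate by a threshold.

1. At constant success probability, $45^\circ$ is a sharp threshold. Above it, every code has $\kappa=N^{1-o(1)}$. Below it, a polynomial saving is possible.
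2. With $N^{\alpha\rho}$ tables, for any fixed $\alpha<1$, the best exponent of $\kappa$ is asymptotic to $(1-\alpha)/\log_2(1/\theta)$ as $\theta\to0$. By comparison, LSH with $N^{\rho}$ tables has query exponent about $\theta^2/4$.
3. With $N^{\alpha\rho}$ tables and small $\theta$, probing the neighbours of the query's bucket in a fixed symmetric graph requires maximum degree $N^{\Omega_\alpha(\theta)}$.

## II. Background

In this section, we recall the expansion constant, earlier lower bounds, and two Gaussian inequalities.

For samples in a metric space, let $n(x,t)$ be the number of samples within distance $t$ of $x$, counted with multiplicity.

**Definition 1.** (Expansion constant [4], [3]) The expansion constant $\kappa$ is the least number such that $n(x,2t)\le\kappa\,n(x,t)$ for every sample $x$ and every $t>0$.

**Definition 2.** (Covering constant) The covering constant $\bar\kappa$ is the least number such that, for every $t>0$, the samples within distance $2t$ of any sample are covered by $\bar\kappa$ balls of radius $t$ centered at samples.

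The query bound in [3] uses Definition 1; see [5] for a corrected analysis of a variant. The appendix of [1] uses a covering definition. Our lower bounds treat both.

Lower bounds for metric indexes [6], [7] and for graph search [8] are known when the metric is given. They do not exclude a better metric on well-chosen codes. Lower bounds for LSH [9], [10], [11] allow every hash function, but only the equality test on codes. They have recently been applied to spanners [12]. When the probed buckets may depend on the whole query, the optimal exponent at near-linear space is $\sin^2\theta$ [13]. Panigrahy [14] observed that probing from the query's code alone costs an exponent of order $\theta\log(1/\theta)$ for the usual projection codes. We know of no earlier lower bound on the expansion constant that covers all codes and code metrics.

Let $\mu$ be the standard Gaussian measure on $\mathbb R^L$. Let $P_\theta$ be the law of $(x,\cos\theta\,x+\sin\theta\,z)$ for independent $x,z\sim\mu$. This law is symmetric, and $P_{\pi/2}=\mu\otimes\mu$. For $|w|<1$, put $T_wg(x)=\mathbb E_z\,g(wx+\sqrt{1-w^2}\,z)$. For $u\ne0$, put $\|g\|_u=(\int g^u\,d\mu)^{1/u}$.

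**Proposition 1.** (Hypercontractivity [15]) For a Borel set $B$ and $0<\varphi<\pi/2$,
$$P_\varphi(B\times B)\le\mu(B)^{1+\tan^2(\varphi/2)}.$$

**Proposition 2.** (Reverse hypercontractivity [16]) If $g\ge0$, $v<0<u<1$ and $w^2\le(1-u)/(1-v)$, then $\|T_wg\|_v\ge\|g\|_u$.

The sign of $w$ is immaterial, because $\mu$ is symmetric.

## III. Bounds and Construction

We first fix the model. We then state the metric inequality and derive its consequences.

### A. Problem Setting

Fix $0<\theta<\pi/2$. The $N$ samples are drawn independently from $\mu$. After the index is built, a uniformly random sample $x$ is *planted*, and the query is $q=\cos\theta\,x+\sin\theta\,z$ with a fresh $z\sim\mu$. We write
$$c=\frac1{1-\cos\theta},\qquad \rho=\tan^2\frac\theta2=\frac1{2c-1}.$$

For normalized vectors, one feature group and one query, the multiple purpose dissimilarity of [1] is twice the cosine distance, whatever the weights. If $L/\log N\to\infty$, all other samples are $c-o(1)$ times farther from $q$ than the planted one, with high probability. Every multiple purpose scheme with approximation factor below $c$ must therefore find the planted sample.

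**Definition 3.** (Sensitive code metric) A *code metric* is a Borel pseudometric $\mathcal D:\mathbb R^L\times\mathbb R^L\to[0,\infty]$ that does not depend on the samples. It is *$p$-sensitive* with threshold $r>0$ if
$$P_\theta(\mathcal D\le r)\ge p\qquad\text{and}\qquad P_{\pi/2}(\mathcal D\le r)\le 1/N.$$

Any measurable code of any length, with any measurable metric on its values, defines a code metric. Infinite distances model buckets that are indexed separately. On normalized vectors, the distances of mp-LSH-CC and mp-LSH-CAT are of this form, the latter up to an additive constant. The proof of Theorem 4 in [1] establishes a threshold of this kind. A scheme with success probability $p$ is repeated in about $1/p$ tables.

We let $N\to\infty$ with $\theta$ fixed. The quantities $L,\mathcal D,r,p$ may depend on $N$, and the lower bounds hold in every dimension.

We state the results for deterministic $\mathcal D$. If Definition 3 holds on average over a random $\mathcal D$, then with probability at least $p/4$ the drawn metric satisfies it with $p/2$ and $4/(pN)$ on the right-hand sides. These changes do not affect the exponents in the lower bounds.

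### B. Volume of Balls in the Code Space

Let $B(x,t)=\{y:\mathcal D(x,y)\le t\}$ and $m(\theta)=\lfloor\pi/(2\theta)\rfloor+1$.

**Theorem 1.** For every code metric, every $r\ge0$ and every $0<p<1$,
$$P_\theta\Big(\mathcal D(x,q)\le r\ \text{ and }\ \mu(B(x,R))<\beta\Big)<p \tag{1}$$
holds for each of the following choices.

(a) $R=m(\theta)\,r$ and $\beta=p^{A(\theta)}$, where $A(\theta)$ depends only on $\theta$.

(b) $R=Cr/\theta$ and $\beta=p^{(1+\varepsilon)/\rho}/C$, for any $\varepsilon>0$ and $\theta\le\theta_0$, where $C$ and $\theta_0>0$ depend only on $\varepsilon$.

The proof is in Appendices A and B.

The radius in (a) is optimal whenever $\pi/(2\theta)$ is not an integer. To see this, take $\mathcal D(x,y)=\lceil\sphericalangle(x,y)/\theta'\rceil$ with $\theta'$ slightly above $\theta$, and let $L\to\infty$. Then $P_\theta(\mathcal D\le1)\to1$, while all balls of radius less than $m(\theta)$ have vanishing measure. In (b), the partition in Appendix D shows that $1+\varepsilon$ cannot be replaced by $1-\varepsilon$ at any radius.

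Two classical arguments give weaker statements. The first rotates $x$ to an independent vector in steps of angle $\theta$ [17], [18]. It gives radius $O(r/\theta)$, but its union bound needs success probability $1-O(\theta)$. The second follows a Markov chain and applies the Blakley–Roy inequality [19]. It allows any success probability, but needs radius at least of order $r/\theta^2$.

We combine their advantages with a Gaussian walk that has momentum. Its analysis joins Proposition 2 to the averaging over edges that Alon, Hoory and Linial [20] used for non-backtracking walks. Part (b) then uses region growing [21] and the hypercontractive argument for LSH [10].

### C. Lower Bound on the Expansion Constant

Let $\ell(\theta)=\lfloor\log_2(\pi/\theta)\rfloor$, which equals $\lceil\log_2m(\theta)\rceil$.

**Theorem 2.** For a $p$-sensitive code metric, the following hold with probability $1-o(1)$.

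(a) If $p\ge N^{-o(1)}$, then
$$\kappa\ge N^{1/\ell(\theta)-o(1)}\qquad\text{and}\qquad\bar\kappa\ge N^{1/(\ell(\theta)+2)-o(1)}.$$

(b) Let $0\le\alpha<1$ and $\varepsilon>0$, and let $\theta$ be small enough in terms of $\varepsilon$. If $p\ge N^{-\alpha\rho-o(1)}$, then
$$\min(\kappa,\bar\kappa)\ge N^{(1-\alpha-\varepsilon)/\log_2(1/\theta)}.$$

For a single table, the threshold assumption can be dropped at a small cost.

**Corollary 1.** Suppose that, under a finite-valued code metric, the planted sample is the unique nearest sample to the query with probability at least $2/3$. Then $\kappa\ge N^{1/(\ell(\theta)+3)-o(1)}$ with probability $1-o(1)$.

Both statements are proved in Appendix C.

### D. A Code with Nearly the Smallest Expansion Constant

The matching code has two standard ingredients. A partition of cross-polytope type [11] divides the space into about $N^\alpha$ buckets. Inside a bucket, we project to $O(\log N)$ dimensions, as in nearest-neighbor-preserving embeddings [22], and measure angles.

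**Theorem 3.** Let $\theta<\pi/4$, $0\le\alpha<1$ and $L/\log N\to\infty$. There is a $p$-sensitive code metric with $p\ge N^{-\alpha\rho-o(1)}$, and with $p=1-o(1)$ if $\alpha=0$, such that with probability $1-o(1)$,
$$\kappa\le N^{(1-\alpha)u(\theta)+o(1)},\qquad u(\theta)=\frac{\log(2\cos\theta)}{\log(1/\sin\theta)}.$$

The proof is in Appendix D. Note that $u(\theta)<1$ and $u(\theta)<1/\log_2(1/\theta)$. Together with Theorem 2, these inequalities give the first two consequences listed in the introduction.

### E. Query Time

A large $\kappa$ defeats the guarantee, but does not by itself make a search slow. We now bound the work directly.

A *leveled tree* with base $\psi>1$ and constant $a>0$ has a set of distinct samples as its nodes on each integer level $i$. Every node has a parent on the next level up. Every sample has a chain of ancestors, one on each level, and lies within code distance $a\psi^i$ of its level-$i$ ancestor. Samples at infinite distance belong to separate trees. The trees may depend on the samples in any way.

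A search *opens* a node by evaluating the distance from the query to that node and to all its children. It *reaches* a sample if it opens all ancestors of that sample. It has *slack* $\zeta>0$ if, for every $i$, it opens the level-$i$ ancestor of every sample within distance $\zeta\psi^i$ of the query.

The pruning rule of [1] keeps every candidate of level $i$ within distance $\psi^{i+1}$. It therefore has slack $\psi-1$ on a top-down tree that hands each sample to a ball containing it, so that $a=1$. We make no claim about searches without slack.

**Theorem 4.** Fix $\psi,a,\zeta$, $0\le\alpha<1$ and $\varepsilon>0$, and let $\theta$ be small enough in terms of them. Assume that $P_{\pi/2}(\mathcal D\le r)\le1/N$, where $r>0$. Suppose that, with probability $p\ge N^{-\alpha\rho-o(1)}$, the planted sample is within code distance $r$ of the query, and a search with slack $\zeta$ reaches it and evaluates at most $K$ samples in total. Then for large $N$,
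$$K\ge N^{(1-\alpha-\varepsilon)/\log_\psi(1/\theta)}.$$
For $\psi=a=2$ and $\zeta=1$, the code of Theorem 3 achieves $K\le N^{5(1-\alpha)/\log_2(1/\theta)}$.

The introduction of [1] also describes searching the query's bucket together with its neighbouring buckets.

**Corollary 2.** Let a symmetric relation give each bucket of a hash function at most $K$ neighbours, itself included. Suppose that the graph distance is $p$-sensitive with threshold $1$, where $p\ge N^{-\alpha\rho-o(1)}$ and $0\le\alpha<1$. If $\theta$ is small enough in terms of $\alpha$, then $K\ge N^{\theta/C'}$ for large $N$, with $C'$ depending only on $\alpha$.

Both statements are proved in Appendix E. Corollary 2 counts all neighbouring buckets, including empty ones. Its exponent is within a factor $O_\alpha(\log(1/\theta))$ of what sign codes achieve [14].

## IV. Numerical Comparison

Table I evaluates Theorems 2(a) and 3 at constant success probability. The upper bound in the first row is the trivial $\kappa\le N$.

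**Table I.** Bounds on the smallest value of $\log\kappa/\log N$.

| $\theta$ | $c$ | Lower bound | Upper bound | LSH exponent $\rho$ |
|---|---|---|---|---|
| $60^\circ$ | 2 | 1 | 1 | 0.33 |
| $30^\circ$ | 7.5 | 0.500 | 0.793 | 0.072 |
| $12^\circ$ | 46 | 0.333 | 0.428 | 0.011 |
| $3^\circ$ | 730 | 0.200 | 0.235 | $6.9\cdot10^{-4}$ |
| $0.1^\circ$ | $6.6\cdot10^5$ | 0.100 | 0.110 | $7.6\cdot10^{-7}$ |

For $\theta>\pi/2^{13}$ we have $\ell(\theta)\le12$. Thus $\kappa^{12}\ge N^{1-o(1)}$ for every sensitive code when $c\le1.3\cdot10^7$. For $\theta\le2^{-12}$ we have $u(\theta)<1/12$. Thus $\kappa^{12}$ can be made polynomially sublinear when $c\ge3.4\cdot10^7$.

## V. Conclusion

Searching a metric space of hash codes makes it easy to adjust weights at query time. We have shown what this design costs on the planted Gaussian instance. For data-independent codes that separate by a threshold, the best exponent of the expansion constant decreases only logarithmically in $c$, and a simple projection is asymptotically optimal. The logarithmic rate persists for every fixed fraction $\alpha<1$ of the table exponent of ordinary LSH.

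The exact exponent at a fixed angle below $45^\circ$ remains open. Our results also leave open codes fitted to the indexed samples, and schemes that encode the query differently from the samples.

## Appendix A. Lemma: Walks with Momentum

For $0\le w\le1$, define
$$c_0=1,\qquad c_1=\cos\theta,\qquad c_{j+1}=(1+w)\cos\theta\,c_j-w\,c_{j-1}. \tag{2}$$
Each $c_j$ is continuous in $w$. It equals $\cos^j\theta$ at $w=0$ and $\cos j\theta$ at $w=1$.

**Lemma 1.** Let $0<w<1$, $b=(1+w)/(1-w)$, $m\ge1$ and $\cos\varphi=c_m$. For every Borel set $S$ and every $r\ge0$,
$$P_\varphi\big(x\in S,\ \mathcal D(x,q)\le mr\big)\ \ge\ P_\theta\big(x\in S,\ \mathcal D(x,q)\le r\big)^{mb}.$$

(Proof) *The walk.* Draw $(x_0,x_1)\sim P_\theta$. For $j\ge1$, define $z_j$ by $x_{j-1}=\cos\theta\,x_j+\sin\theta\,z_j$, and set
$$x_{j+1}=\cos\theta\,x_j+\sin\theta\,\big(-wz_j+\sqrt{1-w^2}\,\xi_j\big)$$
with a fresh $\xi_j\sim\mu$. By induction, $z_j$ is standard Gaussian and independent of $x_j$, and $(x_j,x_{j+1})\sim P_\theta$. The process is jointly Gaussian, and the correlation of $x_0$ with $x_j$ obeys (2). Hence $|c_j|\le1$ and $(x_0,x_m)\sim P_\varphi$.

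Let $E$ be any Borel set of pairs with $P_\theta(E)=p>0$. Let $E^\top$ be the set of reversed pairs, and let $\nu_E=P_\theta(\cdot\mid E)$. Let $f_k^E(x_0,x_1)$ be the conditional probability that the next $k$ consecutive pairs lie in $E^\top,E,E^\top,\dots$, in this order. We claim that
$$\int\log f_k^E\,d\nu_E\ \ge\ kb\log p. \tag{3}$$
We prove this for all $E$ at once, by induction on $k$. The case $k=0$ is trivial.

*One step.* Fix $x$, and write $y(z)=\cos\theta\,x+\sin\theta\,z$. Put $E_x=\{z:(y(z),x)\in E\}$ and $e(x)=\mu(E_x)$, and assume that $e(x)>0$. By the definition of the walk,
$$f_{k+1}^E(y(z),x)=T_{-w}g(z),\qquad\text{where }g(z)=\mathbf 1_{E_x}(z)\,f_k^{E^\top}(x,y(z)).$$

Let $\mathbb E_x$ denote expectation under $\mu(\cdot\mid E_x)$. For $F\ge0$ and $s\ne0$, Jensen's inequality gives
$$\int F^s\,d\mu\ \ge\ e(x)\exp(s\,\mathbb E_x\log F).$$
Take $u=1-w$ and $v=1-1/w$, so that $(1-u)/(1-v)=w^2$. We apply the last display with $s=v<0$, then Proposition 2, and then the display with $s=u$:
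$$\mathbb E_x\log T_{-w}g+\frac{\log e(x)}v\ \ge\ \log\|T_{-w}g\|_v\ \ge\ \log\|g\|_u\ \ge\ \mathbb E_x\log g+\frac{\log e(x)}u.$$
Since $1/u-1/v=b$, this says that
$$\mathbb E_x\log f_{k+1}^E(y(z),x)\ \ge\ \mathbb E_x\log f_k^{E^\top}(x,y(z))+b\log e(x).$$

*Averaging.* Draw $x$ from the probability measure $e\,d\mu/p$. Then $(y(z),x)\sim\nu_E$ and $(x,y(z))\sim\nu_{E^\top}$. The mean of $1/e(x)$ is at most $1/p$, so the mean of $\log e(x)$ is at least $\log p$. The induction hypothesis for $E^\top$ now gives (3) for $k+1$.

By (3) and Jensen's inequality, the first $m$ pairs lie in $E,E^\top,E,\dots$ with probability
$$p\int f_{m-1}^E\,d\nu_E\ \ge\ p^{1+(m-1)b}\ \ge\ p^{mb}.$$
Take $E=\{(x,q):x\in S,\ \mathcal D(x,q)\le r\}$. On this event $x_0\in S$, and the triangle inequality gives $\mathcal D(x_0,x_m)\le mr$. ∎

## Appendix B. Proof of Theorem 1

In both parts, let $S=\{x:\mu(B(x,R))<\beta\}$, and suppose that (1) fails.

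**Proof of (a).** Let $m=m(\theta)$. Then $\pi/2<m\theta<\pi$, so $c_m$ is positive at $w=0$ and negative at $w=1$. Choose $w\in(0,1)$ with $c_m=0$, and put $A(\theta)=mb$. Lemma 1 with $\varphi=\pi/2$ gives
$$\int_S\mu(B(x,mr))\,d\mu(x)\ \ge\ p^{A(\theta)}=\beta.$$
This contradicts the definition of $S$.

**Proof of (b).** Choose $\eta\in(0,1/2)$ with $(1+\eta)/(1-\eta)^2\le1+\varepsilon$. Put
$$t=\eta(1-\eta)^2,\qquad\cos\varphi=1-t,\qquad\tau=\tan^2(\varphi/2)=\frac t{2-t}.$$
These numbers depend only on $\varepsilon$.

*Step 1: passing from $\theta$ to $\varphi$.* Let $s=1-\cos\theta$, $m=\lceil s^{-1/2}\rceil$ and $b_*=\eta/(sm)$, so that $b_*\le\eta m$. For small $\theta$ we have $m\le3/\theta$, $ms<t$ and $b_*>1$. Define $w_*$ by $(1+w_*)/(1-w_*)=b_*$.

At $w=w_*$, the differences $\delta_j=c_{j-1}-c_j$ satisfy
$$\delta_1=s,\qquad\delta_{j+1}=w_*\delta_j+(1-w_*)\,sb_*\,c_j.$$
Since $c_j\le1$, induction gives $\delta_j\le sb_*$. Therefore $c_j\ge1-\eta$ for $j\le m$. A second induction gives $\delta_j\ge(1-\eta)sb_*(1-w_*^{\,j-1})$ for $j\le m$. We sum these bounds and use $1/(1-w_*)\le b_*\le\eta m$:
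$$1-c_m\ \ge\ (1-\eta)^2sb_*m=t.$$
At $w=0$, on the other hand, $1-c_m\le ms<t$. Hence $c_m=\cos\varphi$ for some $w\in(0,w_*]$, and for this value $mb\le\eta/s$. Put $r'=mr$ and $p'=p^{\eta/s}$. Lemma 1 gives
$$P_\varphi\big(x\in S,\ \mathcal D(x,q)\le r'\big)\ge p'. \tag{4}$$

*Step 2: growing balls.* Put $A=A(\varphi)$, $J=\lceil A/\eta\rceil$, $R_k=3^km(\varphi)r'$ and $v_k(x)=\mu(B(x,R_k))$. We take $C\ge3^{J+1}m(\varphi)$, so that $R\ge R_J$. Let $F$ be the part of the event in (4) on which $v_0(x)\ge(p'/2)^A$. Part (a) at angle $\varphi$ shows that $P_\varphi(F)\ge p'/2$.

Fix $0\le k<J$. Write $B_y=B(y,2R_k)$ and $Y=\{y:0<\mu(B_y)<\beta\}$. If $(x,q)\in F$ and $y\in B(x,R_k)$, then
$$x,q\in B(x,R_k)\subseteq B_y\subseteq B(x,R_{k+1}),$$
and in particular $y\in Y$. Proposition 1 and Fubini's theorem give
$$\beta^\tau\ \ge\ \int_Y\frac{P_\varphi(B_y\times B_y)}{\mu(B_y)}\,d\mu(y)\ \ge\ \int_F\frac{v_k(x)}{v_{k+1}(x)}\,dP_\varphi.$$
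The arithmetic mean of the $J$ ratios $v_k/v_{k+1}$ is at least their geometric mean, which is $(v_0/v_J)^{1/J}\ge(p'/2)^\eta$. Averaging over $k$ therefore gives $\beta^\tau\ge(p'/2)^{1+\eta}$.

Finally, $s\le t$ implies
$$\frac\eta{s\tau}=\frac{2-t}{(1-\eta)^2s}\le\frac{2-s}{(1-\eta)^2s}=\frac1{(1-\eta)^2\rho}.$$
Thus $\beta\ge2^{-2/\tau}p^{(1+\varepsilon)/\rho}$. This is a contradiction once $C>2^{2/\tau}$. ∎

## Appendix C. Proof of Theorem 2 and Corollary 1

Take $R$ and $\beta$ from Theorem 1, applied with $p/2$ in place of $p$. Call a point $x$ *heavy* if $\mu(B(x,R))\ge\beta$. Call a sample $x$ *sparse* if $n(x,r)\le n_0$, where $n_0=1+4(\log N)/p$. We use three facts.

- **(F1)** The probability that the planted sample is within distance $r$ of the query and is not heavy is below $p/2$. This is (1).
- **(F2)** A given sample fails to be sparse with probability at most $p/(4\log N)$. This follows from Markov's inequality and $P_{\pi/2}(\mathcal D\le r)\le1/N$.
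- **(F3)** Every set $H$ of heavy samples has a subset of size at least $\beta|H|$ and diameter at most $2R$. Indeed, the balls $B(x,R)$ for $x\in H$ have total measure at least $\beta|H|$, so some point lies in that many of them.

**Proof of Theorem 2.** For (a), we use Theorem 1(a), so that $\beta=N^{-o(1)}$. For (b), we may assume that $\varepsilon<1-\alpha$. We use Theorem 1(b) with $\varepsilon/4$, so that $\beta\ge N^{-\alpha-\varepsilon/4-o(1)}$. In both cases, $N\beta$ and $Np$ grow polynomially.

By (F1), the heavy points have measure at least $p/2$. Chernoff's bound and (F2) show that, with probability $1-o(1)$:

- at least $Np/4$ samples are heavy;
- at most $Np/8$ samples are not sparse;
- every heavy sample $x$ has $n(x,R)\ge N\beta/2$.

Let $H$ be the set of samples that are both heavy and sparse, so that $|H|\ge Np/8$. Put $\ell=\lceil\log_2(R/r)\rceil$. Doubling the radius $\ell$ times around a member of $H$ gives
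$$\kappa^\ell\ge\frac{N\beta}{2n_0}. \tag{5}$$
The subset of $H$ provided by (F3) is covered by $\bar\kappa^{\ell+2}$ balls of radius $r/2$. Such a ball contains at most $n_0$ samples if it contains a sparse one. Hence
$$\bar\kappa^{\ell+2}\ge\frac{N\beta p}{8n_0}. \tag{6}$$

In (a), $\ell=\ell(\theta)$ and both right-hand sides are $N^{1-o(1)}$. In (b), $\ell=\log_2(1/\theta)+O_\varepsilon(1)$ and both right-hand sides are at least $N^{1-\alpha-\varepsilon/4-2\rho-o(1)}$. Since $\rho\to0$ as $\theta\to0$, the claim follows. ∎

**Proof of Corollary 1.** Let $\lambda=(\log N)/N$, and let $D=\mathcal D(x,q)$ for the planted sample $x$. If $\mu(B(q,D))>\lambda$, then another sample lies in this ball with probability $1-o(1)$. So $\mu(B(q,D))\le\lambda$ with probability at least $2/3-o(1)$. By the symmetry of $P_\theta$, both $B(q,D)$ and $B(x,D)$ have measure at most $\lambda$ with probability at least $1/3-o(1)$. By Theorem 1(a) with $r=0$, the part of this event on which $D=0$ has probability $o(1)$, and we discard it.

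Define $\sigma(y)=\inf\{t\ge0:\mu(B(y,t))>\lambda\}$. This function is finite and 1-Lipschitz for $\mathcal D$. On our event, $0<D\le\min(\sigma(x),\sigma(q))$, so the two values of $\sigma$ differ by a factor of at most 2. They therefore lie in a common interval $[2^j,2^{j+2})$. For one of the two parities of $j$, this happens with probability at least $1/7$.

The intervals of that parity are disjoint. Put $\mathcal D'(y,y')=2^{-j}\mathcal D(y,y')$ if $\sigma(y)$ and $\sigma(y')$ both lie in the interval with index $j$. Give all other pairs of distinct points infinite distance. Then $\mathcal D'$ is a code metric with $P_\theta(\mathcal D'\le4)\ge1/7$.

By Theorem 1(a), a set of points $y$ of measure at least $1/14$ satisfies $\sigma(y)>0$ and
$$\mu\big(B(y,4m(\theta)\sigma(y))\big)\ge14^{-A(\theta)},\qquad\text{while}\quad\mu\big(B(y,\sigma(y)/2)\big)\le\lambda.$$
With probability $1-o(1)$, some sample lies in this set. By Chernoff's bound and a union bound, its two balls contain $\Omega(N)$ and $O(\log^2N)$ samples, respectively. Their radii differ by at most $\ell(\theta)+3$ doublings. ∎

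## Appendix D. Proof of Theorem 3

*The partition.* Choose integers $M\to\infty$ with $M\le\min(\log N,\,L/(2\log N))$. Let $T=\lfloor\alpha\log N/\log M\rfloor$. Take $T$ disjoint blocks of $M$ coordinates, and record the position of the largest coordinate in each. This gives $M^T=N^{\alpha-o(1)}$ buckets of equal measure.

Put $t=\sqrt{2\log(4M)}$. A given coordinate exceeds $t$ in both $x$ and $q$ with probability
$$e^{-(1+o(1))t^2/(1+\cos\theta)}=M^{-1-\rho-o(1)}.$$
Independently, all other coordinates of the block stay below $t$ in both vectors with probability at least $1/2$. So the recorded positions agree in one block with probability at least $M^{-\rho-o(1)}$. The pair shares a bucket with probability at least $N^{-\alpha\rho-o(1)}$. For $\alpha=0$, there is only one bucket.

*The metric.* Points in different buckets have infinite distance. Within a bucket, $\mathcal D$ is the angle between the projections onto $k$ further coordinates. A ball of radius $t$ has measure $v(t)=M^{-T}V_k(t)$, where $V_k(t)$ is the normalized measure of a cap of angle $t$ on the sphere in $\mathbb R^k$. We use the standard estimates
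$$V_k(t)=(\sin t)^ke^{o(k)}\ \text{ uniformly on }[\theta,\pi/2],\qquad V_k(st)\le s^kV_k(t)\ \text{ for }s\ge1. \tag{7}$$

Let $r=\theta+(\log N)^{-1/3}$, and let $k$ be the least integer with $v(r)\le1/N$. Then
$$k=\frac{(1-\alpha+o(1))\log N}{\log(1/\sin\theta)}\qquad\text{and}\qquad Nv(\theta)=N^{o(1)}.$$
The projected angle of the planted pair is $\theta+O(k^{-1/2})$ in probability, independently of the buckets. This proves the claimed sensitivity.

*The expansion constant.* Apply Chernoff's bound at radius $\pi$ and at the $O(\log N)$ radii where $Nv(t)$ equals $1,2,4,\dots$. By monotonicity and a union bound, with probability $1-N^{-\omega(1)}$, the count $n(x,t)$ is within a factor $\log^2N$ of $\max(1,Nv(t))$ for all samples $x$ and all $t$. Therefore
$$\kappa\le N^{o(1)}\sup_{t\ge\theta}\frac{v(2t)}{v(t)}.$$
By (7), the ratio is $(2\cos t)^ke^{o(k)}$ for $\theta\le t\le\pi/4$. For larger $t$, it is at most $2^{k/2}e^{o(k)}$. Both are at most $(2\cos\theta)^ke^{o(k)}=N^{(1-\alpha)u(\theta)+o(1)}$. ∎

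## Appendix E. Proof of Theorem 4 and Corollary 2

We keep the notation and the facts (F1)–(F3) of Appendix C.

**Lower bound in Theorem 4.** Use Theorem 1(b) with $\varepsilon/4$. Let $i_0$ be the least integer with $\zeta\psi^{i_0}\ge2R+r$. Let $i_1$ be the greatest integer with $2a\psi^{i_1}\le r$. Put $h=\max(0,i_0-i_1)$. Then $h\le\log_\psi(1/\theta)+O(1)$, with a constant independent of $\theta$ and $N$.

Call a sample $x$ *cheap* if:

- it is heavy and sparse;
- the samples within distance $2R$ of $x$ have at most $K$ distinct ancestors on level $i_0$;
- every ancestor of $x$ has at most $K$ children.

This property does not involve the query. In the event described in the theorem, the planted sample satisfies the second condition because of the slack, and the third because it is reached. By (F1) and (F2), the planted sample is cheap with probability at least $p/4$.

Let $H$ be the set of cheap samples, and consider the subset provided by (F3). It has at most $K$ ancestors on level $i_0$, and hence at most $K^{1+h}$ on level $i_1$. Samples with a common ancestor on level $i_1$ are within distance $r$ of each other. Sparseness therefore gives $\beta|H|\le n_0K^{1+h}$.

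The planted sample is uniform and independent of the tree, so $\mathbb E|H|\ge Np/4$. Thus
$$K^{1+h}\ge\frac{N\beta p}{4n_0}.$$
We conclude as we did from (6).

**Upper bound in Theorem 4.** Choose nested sets $\mathcal C_i\subseteq\mathcal C_{i-1}$, where $\mathcal C_i$ is a maximal set of samples with pairwise distances above $2^i$. Attach each node of $\mathcal C_{i-1}$ to a nearest node of $\mathcal C_i$. This gives $a=2$.

The search opens the level-$i$ nodes within distance $r+3\cdot2^i$ of the query. This family of nodes is closed under taking parents. The search has slack 1 and reaches every sample within distance $r$.

Every evaluated node on level $i$ lies within distance $r+8\cdot2^i$ of the query. For $2^i\ge r$, a packing argument with (7) bounds the number of these nodes by $19^k$. Only $O_\theta(1)$ of these levels have more than one node in the query's bucket. On the lower levels, all evaluated samples lie within distance $9r$ of the query. By (7) and Chernoff's bound, there are at most $9^k\log^2N$ of them, except with probability $N^{-\omega(1)}$. Since $\log_219<5$, the claim follows. ∎

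**Proof of Corollary 2.** Use Theorem 1(b) with $r=1$ and $\varepsilon=(1-\alpha)/2$. Let $H$ be the set of heavy points $x$ with $\mu(B(x,1))\le4/(Np)$. By (F1) and Markov's inequality, $\mu(H)\ge p/4$.

A ball of radius $R$ consists of at most $K^R$ buckets, and every bucket that meets $H$ has measure at most $4/(Np)$. By Fubini's theorem,
$$\frac{\beta p}4\le\int_H\mu(B(x,R))\,d\mu(x)=\int\mu\big(H\cap B(y,R)\big)\,d\mu(y)\le\frac{4K^R}{Np}.$$
Hence $K^{C/\theta}\ge N^{(1-\alpha)/2-2\rho-o(1)}$. For small $\theta$ and large $N$, this is at least $N^{(1-\alpha)/4}$. ∎
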